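# Optimistic Regret That Adapts to the Shape of the Decision Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of Optimistic-AMSGrad charges every coordinate's prediction error at the full width of the decision set. For convex losses on any compact convex set $\mathcal K\subset\mathbb R^d$, we give a new optimistic algorithm that needs no step size, horizon or gradient bound. Its guarantee is at most $0.89$ times that bound for the same errors, however the latter is tuned. Its regret is also
$$O\Big(\Delta\sqrt{1+\log(S/\Delta)}+J\Big).$$
Here $\Delta$ and $S$ are the error-weighted $\ell_1$ diameters of $\mathcal K$ and of its bounding box, and $J$ depends only on the widths and the largest single errors. The gain can be of order $d/\sqrt{\log d}$.

We then determine, for every $\mathcal K$ and up to universal constants, the minimax regret when each coordinate's total squared error and largest error have known bounds and the horizon is unrestricted. Without knowing these bounds, our algorithm comes within a factor $O(\sqrt{\log d})$ of this value, plus $O(J)$. On one family of polytopes, no algorithm can improve the order of this factor or remove the additive term.

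## 1 Introduction

Adaptive methods such as AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and AMSGrad (Reddi et al., 2018) keep one statistic per coordinate. Optimistic methods (Chiang et al., 2012; Rakhlin & Sridharan, 2013) use a guess of the next gradient and pay only for its error. Optimistic-AMSGrad [OA] combines the two. Its main theorem, for convex losses and no momentum, bounds the regret by a sum of per-coordinate error terms. AO-FTRL (Mohri & Yang, 2016) has a guarantee of the same type.

Such a sum treats the decision set as a box. On a simplex, a flow polytope or a set of sparse vectors, no benchmark is far away in all coordinates at once. We ask how much of the sum is necessary on a given set, and prove three results.

- **A smaller bound** (Theorem 1). The weighted diameter of the set replaces that of its bounding box, at the cost of a root-logarithmic factor and the term $J$. The logarithm is at most $\log d$, whatever the horizon. This requires a new update (Proposition 1).
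- **The minimax regret of every compact convex set** under known per-coordinate error budgets and an unrestricted horizon (Theorem 2). No symmetry is assumed.
- **The price of not knowing the budgets** (Corollary 2 and Theorem 3). Allowing an additive $O(J)$, the worst-case price over sets is $\Theta(\sqrt{\log d})$.

Appendix A compares these results with earlier work and credits the techniques we borrow.

## 2 Preliminaries

### 2.1 Optimistic online learning

Let $\mathcal K\subset\mathbb R^d$ be compact and convex. In round $t$ the learner receives a guess $m_t$, plays $w_t\in\mathcal K$, and observes a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. The prediction error is $e_t:=g_t-m_t$, and
$$\mathrm{Regret}_T:=\max_{u\in\mathcal K}\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\max_{u\in\mathcal K}\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
We translate $\mathcal K$ so that $0\in\mathcal K$. Its projection on coordinate $i$ has length $D_i$ and midpoint $o_i$. Coordinates with $D_i=0$ are ignored. Its smallest enclosing Euclidean ball has radius $R$ and center $\bar o$.

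An error sequence has the statistics
$$\sigma[i]:=\Big(\sum_t e_t[i]^2\Big)^{1/2},\qquad G[i]:=\max_t|e_t[i]|,$$
$$S:=\sum_iD_i\sigma[i],\qquad \Delta:=\max_{u,u'\in\mathcal K}\sum_i\sigma[i]\,\big|u[i]-u'[i]\big|,\qquad J:=\sum_iD_iG[i].$$
Note that $S/d\le\Delta\le S$ and $J\le S$. For bounded errors, $J$ stays bounded as $T$ grows.

### 2.2 Optimistic-AMSGrad

With momentum $\beta_1=0$, Optimistic-AMSGrad starts from $v_0=\hat v_0=\epsilon\mathbf 1$ and $w_{1/2}=w_1$. It updates element-wise:
$$v_t=\beta_2v_{t-1}+(1-\beta_2)e_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),$$
$$w_{t+1/2}=\Pi_{\mathcal K}\big[w_{t-1/2}-\eta_tg_t/\sqrt{\hat v_t}\big],\qquad w_{t+1}=\Pi_{\mathcal K}\big[w_{t+1/2}-\eta_{t+1}m_{t+1}/\sqrt{\hat v_t}\big].$$
Write $D_\infty=\max_iD_i$ and $\eta_{\min}=\min_t\eta_t$. Theorem 1 of [OA] bounds the regret by a nonnegative initialization term plus
$$B_{\rm OA}:=\frac{D_\infty^2}{\eta_{\min}}\sum_i\hat v_T^{1/2}[i]+\sum_{t,i}\frac{\eta_t\,e_t[i]^2}{2\,\hat v_{t-1}^{1/2}[i]} .$$
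Since $\eta_t\ge\eta_{\min}$ and $\hat v_{t-1}\le\hat v_T$, the AM–GM inequality in each coordinate gives, for every tuning,
$$B_{\rm OA}\ \ge\ \sqrt2\,D_\infty\sum_i\sigma[i]\ \ge\ \sqrt2\,S. \tag{1}$$

## 3 Optimistic-Split

For any finite sequence of vectors, define from its statistics
$$B_1:=S,\qquad B_2:=2R\|\sigma\|_2,\qquad B_3:=15\,\Delta\sqrt{1+\log(S/\Delta)}+6J,$$
with $B_3=0$ when $S=0$. The algorithm divides each error among three streams. Stream $k$ drives a regularizer whose cost is at most $B_k$ of that stream.

We work on the lifted set
$$\mathcal X:=\{x=(x^+,x^-)\in[0,1]^{2d}:Px\in\mathcal K\},\qquad (Px)[i]:=D_i\big(x^+[i]-x^-[i]\big).$$
Let $\phi_r(y):=\sqrt{2(r^2+\|y\|_2^2)}$ and $h(y):=y\log y-y$, with $h(0)=0$. Let $\sigma^{(k)}_t$ be the statistic $\sigma$ of stream $k$ after round $t$. With $w=Px$, the regularizer is
$$\Psi_t(x):=\sum_i\sigma_t^{(1)}[i]\,\phi_{D_i/2}(w[i]-o_i)+\|\sigma_t^{(2)}\|_2\,\phi_R(w-\bar o)+\sum_{i,\pm}D_i\Big(a_t[i]\,h(x^\pm[i])+b_t[i]\,x^\pm[i]\Big).$$

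**Algorithm 1 (Optimistic-Split).** Fix positive weights with $\pi_1+\pi_2+\pi_3=1$. Start with empty streams and $a_0=b_0=0$. In round $t$:

1. Choose $x_t\in\arg\min_{x\in\mathcal X}\ \langle m_t+\sum_{s<t}g_s,Px\rangle+\Psi_{t-1}(x)$. Play $w_t=Px_t$ and observe $g_t$.
2. Append $z_t^{(k)}=\alpha_ke_t$ to stream $k$. Here $\alpha_1,\alpha_2,\alpha_3\ge0$ sum to one and make the three numbers $B_k(\text{stream }k)/\pi_k$ equal.
3. Let $\sigma_t,G_t,S_t,\Delta_t$ be the statistics of stream 3. Put $\lambda_t=\sqrt{1+\log(S_t/\Delta_t)}$, or $\lambda_t=1$ if $S_t=0$. Let $\bar z_t$ be $z^{(3)}_t$ clipped to $[-G_{t-1},G_{t-1}]$. Element-wise, with $0/0=0$, set
$$a_t=a_{t-1}+2(G_t-G_{t-1})+\frac{\sigma_t-\sigma_{t-1}}{\lambda_t},\qquad b_t=b_{t-1}+\frac{\bar z_t^2}{a_{t-1}}+2\lambda_t(\sigma_t-\sigma_{t-1}).$$

Two features of the update matter most.

- The linear term $b_t$ pulls the iterate toward the origin. Because of it, a coordinate is charged mainly to the extent that the benchmark uses it.
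- The split in step 2 is made after the error is seen. It can therefore be balanced exactly, with no restarts.

### 3.1 Theoretical analysis of Optimistic-Split

**Theorem 1.** *Let $\mathcal K$ be compact and convex. For all convex losses, all guesses and all $T$, Algorithm 1 is well defined and*
$$\mathrm{Regret}_T\le\min\left\{\frac{S}{\pi_1},\ \ \frac{2R\|\sigma\|_2}{\pi_2},\ \ \frac{15\,\Delta\sqrt{1+\log(S/\Delta)}+6J}{\pi_3}\right\},$$
*where the statistics are those of $e_1,\dots,e_T$.*

The proof is in Appendix B. From now on we take $\pi=(4/5,1/10,1/10)$. Inequality (1) and $S\le d\Delta$ give the following.

**Corollary 1.** *Evaluate $B_{\rm OA}$ on the same error sequence, with any $\beta_2$, $\epsilon$ and step sizes, even ones chosen in hindsight. Then Algorithm 1 has*
$$\mathrm{Regret}_T\le\min\Big\{0.89\,B_{\rm OA},\ \ 150\,\Delta\sqrt{1+\log d}+60J\Big\}.$$

For example, take the simplex and errors in $\{\pm1\}^d$. Then $B_{\rm OA}\ge d\sqrt{2T}$, whereas our bound is $O(\sqrt{T\log d}+d)$. A sharper analysis of the old update could not close this gap.

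**Proposition 1.** *Let $\mathcal K$ be the probability simplex, let $d$ be even, and let $T\ge d$ be a multiple of $4$. Run Optimistic-AMSGrad from the uniform vector with $\beta_1=0$, $m_t=0$, any $\beta_2$ and $\epsilon$, and any fixed non-increasing step sizes. Some linear losses with $g_t\in\{\pm1\}^d$ force $\mathrm{Regret}_T\ge\sqrt{dT}/16$.*

The proof is in Appendix E.

## 4 Optimality of the bound

Fix budgets $0\le G\le\sigma$ in $\mathbb R^d$, with $G[i]>0$ whenever $\sigma[i]>0$. Let $V_{\mathcal K}(\sigma,G)$ be the minimax expected regret of a possibly randomized learner that knows them. The adversary picks any horizon and any sequence of linear losses and guesses such that, for all $i$ and $t$,
$$\sum_s e_s[i]^2\le\sigma[i]^2,\qquad |e_t[i]|\le G[i].$$
No regret bound that is a nondecreasing function of the statistics $\sigma,G$ can be smaller than $V_{\mathcal K}$.

For $\gamma\in\{1/2,1\}$ let $f_\gamma(p):=p\,(1+\log(1/p))^\gamma$, with $f_\gamma(0)=0$. This function is increasing and concave on $[0,1]$. Define
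$$\Gamma_\gamma(\tau):=\sup_U\ \sum_i\tau[i]\int_0^\infty f_\gamma\big(\Pr(|U[i]|>s)\big)\,ds,$$
where $U$ ranges over finitely supported random points of $\mathcal K$.

**Theorem 2.** *For every compact convex $\mathcal K\ni0$ and all budgets as above,*
$$\frac1{80}\big(\Gamma_{1/2}(\sigma)+\Gamma_1(G)\big)\ \le\ V_{\mathcal K}(\sigma,G)\ \le\ 24\big(\Gamma_{1/2}(\sigma)+\Gamma_1(G)\big).$$
*Moreover, $V_{\mathcal K}(\sigma,G)\ge\Delta/3$.*

The proof is in Appendix C. On a box the value has order $S$. On the unit $\ell_1$ ball with $d\ge2$ and equal budgets $\sigma_0,G_0$, it has order $\sigma_0\sqrt{\log d}+G_0\log d$, so both terms are needed.

**Corollary 2.** *On every compact convex $\mathcal K$, with $\sigma,G$ the realized statistics, Algorithm 1 has*
$$\mathrm{Regret}_T\le450\sqrt{1+\log d}\ \,V_{\mathcal K}(\sigma,G)+60J .$$

Neither the factor nor the additive term can be improved in order uniformly over sets.

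**Theorem 3.** *There are constants $c,C>0$ such that, for every sufficiently large $d$, some polytope $\mathcal K\subset[0,1]^d$ has the following properties against every possibly randomized learner. Here $V$ denotes $V_{\mathcal K}$ at the realized statistics.*

*(a) For every $\varepsilon>0$, some linear losses with $m_t=0$ have $0<J\le\varepsilon V$ and force $\mathbb E\,\mathrm{Regret}_T\ge c\sqrt{\log d}\;V$.*

*(b) Some linear losses and guesses have $0<V\le C\,d^{-1/7}(\log d)\,J$ and force $\mathbb E\,\mathrm{Regret}_T\ge J/2$.*

The proof is in Appendix D.

## 5 Conclusion

Per-coordinate prediction errors support much smaller regret bounds than their sum suggests. With known budgets, Theorem 2 gives the minimax regret of every compact convex set up to constants. With unknown budgets, Optimistic-Split loses a factor $O(\sqrt{\log d})$ and an additive $O(J)$, and both losses are necessary in general.

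The factor need not be optimal on each individual set. Theorem 2 also does not address games in which the horizon is prescribed. Like Theorem 1 of [OA], our results concern convex losses and updates without momentum.

## Appendix A. Comparison to related works

**Adaptive optimistic methods.** Mohri & Yang (2016) and Joulani et al. (2017) give per-coordinate bounds of the type $B_1$. Rakhlin & Sridharan (2013) give norm-based bounds of the type $B_2$. The new part of Theorem 1 is $B_3$, obtained simultaneously with these two. The later version of [OA] (Wang et al., 2021) allows momentum, but at $\beta_1=0$ its bound still satisfies (1).

**Benchmark-dependent bounds.** On the simplex, with bounded losses and guesses, Chen et al. (2021) obtain regret $O(\sigma[i]\sqrt{\log(dT)}+\log(dT))$ against each expert $i$. Steinhardt & Liang (2014) obtain $\log d$ in place of $\log(dT)$ with a tuned rate. Parameter-free methods have coordinate-wise versions (Cutkosky & Sarlós, 2019) and optimistic versions (Cutkosky, 2019b; Zhao et al., 2026). These bounds can beat ours for particular benchmarks. Without advance tuning, however, their logarithms grow with the horizon. Ours does not, and it holds on every compact convex set.

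**Minimax geometry.** Levy & Duchi (2019) determine minimax rates for quadratically convex orthosymmetric sets and for $\ell_p$ balls. They also separate unconstrained Euclidean methods from mirror descent, and Proposition 1 is an analogue of that separation. Srebro et al. (2011) and Gatmiry et al. (2024) show that near-optimal regularizers exist for centrally symmetric problems with per-round constraints. Theorem 2 treats cumulative coordinate budgets, needs no symmetry, and uses only one-dimensional marginals.

**Borrowed tools.** The lifting to positive and negative parts is from Kivinen & Warmuth (1997). Coordinate entropies on polytopes are used by Koolen et al. (2010). The correction $\bar z^2/a$ follows Steinhardt & Liang (2014) and Chen et al. (2021), and the clipping follows Cutkosky (2019a). Lemma 2 is a convex-dual form of the special-function argument behind the sharp square function inequality of Osękowski (2005). Foster et al. (2018) develop the link between such functions and online learning. The polytope in Appendix D uses Reed–Solomon codes.

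## Appendix B. Proof of Theorem 1

### B.1 Three inequalities

The first lemma is a form of the standard analysis of optimistic follow-the-regularized-leader.

**Lemma 1.** *Let $\mathcal X$ be compact and convex, $P$ linear, and each $\Psi_t$ continuous and convex. Choose $x_t$ as in step 1. Suppose $\Psi_{t-1}$ is differentiable at $x_t$ and, for all $x\in\mathcal X$,*
$$\langle e_t,P(x_t-x)\rangle+\Psi_{t-1}(x_t)+\langle\nabla\Psi_{t-1}(x_t),x-x_t\rangle\le\Psi_t(x)+\kappa_t. \tag{2}$$
*Then $\sum_t\langle g_t,P(x_t-x)\rangle\le\Psi_T(x)-\min\Psi_0+\sum_t\kappa_t$ for all $x\in\mathcal X$.*

*Proof.* Let $L_t=\sum_{s\le t}g_s$ and $F_t=\min_x\{\langle L_t,Px\rangle+\Psi_t(x)\}$. Optimality of $x_t$ gives
$$\langle\nabla\Psi_{t-1}(x_t),x-x_t\rangle\ge\langle L_{t-1}+m_t,P(x_t-x)\rangle.$$
Substituting into (2),
$$\langle L_t,Px\rangle+\Psi_t(x)+\kappa_t\ \ge\ \langle L_t,Px_t\rangle+\Psi_{t-1}(x_t)\ \ge\ F_{t-1}+\langle g_t,Px_t\rangle .$$
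Minimize over $x$ and sum over $t$. ∎

**Lemma 2.** *If $r>0$, $\|w\|_2\le r$ and $y\ge0$, then for all vectors $z,w'$,*
$$\langle z,w-w'\rangle+y\big(\phi_r(w)+\langle\nabla\phi_r(w),w'-w\rangle\big)\le\sqrt{y^2+\|z\|_2^2}\ \phi_r(w').$$

*Proof.* The factor multiplying $y$ equals $A=\sqrt2\,(r^2+\langle w,w'\rangle)/\sqrt{r^2+\|w\|^2}$. Since $2r^2\ge r^2+\|w\|^2$,
$$A^2+\|w-w'\|^2\le2\,\frac{(r^2+\langle w,w'\rangle)^2+r^2\|w-w'\|^2}{r^2+\|w\|^2}\le2(r^2+\|w'\|^2).$$
The last step uses $\langle w,w'\rangle^2\le\|w\|^2\|w'\|^2$. Now apply Cauchy–Schwarz to $(y,z)$ and $(A,w-w')$. ∎

For $x'\ge0$ and $y>0$, convexity gives $h(x')\ge x'\log y-y$. In particular,
$$h(x')+\theta x'\ge-\exp(-\theta)\qquad(\theta\in\mathbb R). \tag{3}$$

**Lemma 3.** *If $x>0$, $x'\ge0$, $a>0$ and $|z|\le a/2$, then*
$$z(x-x')+a\big(h(x)+h'(x)(x'-x)\big)\le a\,h(x')+x'z^2/a .$$

*Proof.* The left side equals $z(x-x')+a(x'\log x-x)$. Taking $y=x(1-z/a)$ above bounds it by $a\,h(x')+x'\big(-z-a\log(1-z/a)\big)$. Finally, $-s-\log(1-s)\le s^2$ for $|s|\le1/2$. ∎

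### B.2 The split exists

The map $(\Delta,S)\mapsto\Delta\sqrt{1+\log(S/\Delta)}$ is nondecreasing in each argument on $0<\Delta\le S$, and it is at most $S$. Hence each $B_k$ is continuous and nondecreasing in the absolute value of every entry of its sequence. Appending a zero vector leaves it unchanged.

Let $q_k(\alpha)$ be $B_k/\pi_k$ after $\alpha e_t$ is appended to stream $k$. By induction, the three values $q_k(0)$ agree. For $\varepsilon>0$, the functions $q_k(\alpha)+\varepsilon\alpha$ have continuous inverses on $[q_1(0),\min_kq_k(1)+\varepsilon]$. The sum of these inverses runs from $0$ to at least $1$, so it equals $1$ somewhere. Letting $\varepsilon\to0$ along a convergent subsequence gives the split required in step 2.

### B.3 The cost of each stream

If $a_{t-1}[i]>0$, then $x_t^\pm[i]>0$. Otherwise, moving toward the all-$\frac12$ point of $\mathcal X$ would decrease the objective in step 1 with slope $-\infty$. Thus $\Psi_{t-1}$ is differentiable at $x_t$.

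Inequality (2) is additive in the error and the regularizer, so we verify it separately for each stream. For a benchmark $u$ we use the point $x^\pm[i]=(\pm u[i])_+/D_i$. Note that $\Psi_0=0$.

**Streams 1 and 2.** Lemma 2 gives (2) with $\kappa_t=0$. Since $\phi_r\le2r$ on the ball of radius $r$, these two parts of $\Psi_T(x)$ are at most $B_1(\text{stream }1)$ and $B_2(\text{stream }2)$.

**Stream 3.** In the rest of this subsection all statistics refer to stream 3, with $S=S_T$ and $\Delta=\Delta_T$. Rounds with $S_t=0$ contribute nothing and are omitted.

*The terms $\kappa_t$.* Fix a coordinate and a sign, and drop them from the notation. Clipping changes the error by $G_t-G_{t-1}$, and the lifted variable lies in $[0,1]$. Also $|\bar z_t|\le a_{t-1}/2$. By Lemma 3, the left side of (2) at a point $x'$, divided by $D_i$, is at most
$$(G_t-G_{t-1})+a_{t-1}h(x')+\big(b_{t-1}+\bar z_t^2/a_{t-1}\big)x'.$$
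This also holds if $a_{t-1}=0$, since then $\bar z_t=0$. By step 3, this expression equals
$$a_th(x')+b_tx'+(G_t-G_{t-1})\big(1-2h(x')\big)-\frac{\sigma_t-\sigma_{t-1}}{\lambda_t}\big(h(x')+2\lambda_t^2x'\big).$$
Apply (3) with $\theta=0$ and with $\theta=2\lambda_t^2$, and use $\lambda_t\ge1$. Summing over coordinates, signs and rounds,
$$\sum_t\kappa_t\le6J+2\sum_t(S_t-S_{t-1})\exp(-2\lambda_t^2).$$
For $0<s\le S_t$ we have $\exp(-2\lambda_t^2)\le\frac17(\Delta_t/S_t)^2\le\frac17\min\{1,\Delta^2/s^2\}$. The last minimum integrates to $2\Delta$ over $(0,\infty)$. Hence
$$\sum_t\kappa_t\le6J+\tfrac47\Delta. \tag{4}$$

*The size of $b_T$.* Put $\Lambda_t=\sqrt{1+\log(S/\Delta_t)}$. This sequence is non-increasing, and $\Lambda_t\ge\lambda_t\ge1$. Fix a coordinate and define the non-increasing function $\Lambda(y)=\Lambda_t$ for $y\in(\sigma_{t-1},\sigma_t]$.

Let $y_t=(\sigma_{t-1}^2+\bar z_t^2)^{1/2}$. Then $y_t\le\sigma_t$ and $y_t-\sigma_{t-1}\le G_{t-1}$. So for $y\in(\sigma_{t-1},y_t]$,
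$$a_{t-1}\ \ge\ G_{t-1}+\int_0^{\sigma_{t-1}}\frac{ds}{\Lambda(s)}\ \ge\ \int_0^y\frac{ds}{\Lambda(s)}\ \ge\ \frac{y}{2\Lambda(y/2)} .$$
It follows that
$$\sum_t\frac{\bar z_t^2}{a_{t-1}}=\sum_t\int_{\sigma_{t-1}}^{y_t}\frac{2y\,dy}{a_{t-1}}\le4\int_0^{\sigma_T}\Lambda(y/2)\,dy\le8\int_0^{\sigma_T}\Lambda(y)\,dy .$$
Therefore $b_T\le10\sum_t\Lambda_t(\sigma_t-\sigma_{t-1})$.

*The benchmark.* Let $Y_t=\sum_i\sigma_t[i]\,|u[i]|$. Since $0\in\mathcal K$, we have $Y_t\le\Delta_t$. Thus $\Lambda_t\le\sqrt{1+\log(S/y)}$ for $0<y\le Y_t$. As $h\le0$ on $[0,1]$, the third part of $\Psi_T(x)$ is at most
$$\sum_ib_T[i]\,|u[i]|\le10\sum_t\Lambda_t(Y_t-Y_{t-1})\le10\int_0^\Delta\sqrt{1+\log(S/y)}\,dy\le10\,\Delta\sqrt{2+\log(S/\Delta)}.$$
The last step is Jensen's inequality. Adding (4) and using $10\sqrt2+\frac47<15$, the total cost of this stream is at most $B_3(\text{stream }3)$.

### B.4 Combining the streams

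By Lemma 1, $\mathrm{Regret}_T\le\sum_kB_k(\text{stream }k)$. By step 2, this sum equals $B_k(\text{stream }k)/\pi_k$ for each $k$. Each stream is dominated entry-wise, in absolute value, by $(e_t)$. Monotonicity of $B_k$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Write $V=V_{\mathcal K}(\sigma,G)$.

### C.1 Upper bound

We cut each coordinate into dyadic layers and give each layer its own rate.

Fix $n$. Let $s_{i,k}=2^{-k}D_i$ for $0\le k\le n$, and $s_{i,n+1}=0$. For each index $j=(i,\pm,k)$ with $1\le k\le n+1$, put
$$c_j=s_{i,k-1}-s_{i,k},\qquad \chi_j(u)=\min\big\{1,\ (\pm u[i]-s_{i,k})_+/c_j\big\}.$$
Redefine $(Px)[i]=\sum_{j=(i,\pm,k)}\pm c_jx_j$, and let $\mathcal X$ consist of the vectors $x$ with entries in $[0,1]$ and $Px\in\mathcal K$. Then $P\chi(u)=u$.

Given numbers $\lambda_j\ge1$, run step 1 with
$$\Psi_t(x)=\sum_jc_j\Big(a_j\big(h(x_j)+\lambda_j^2x_j\big)+\frac{x_j}{a_j}\sum_{s\le t}e_s[i]^2\Big),\qquad a_j=2G[i]+\frac{\sigma[i]}{\lambda_j},$$
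omitting terms with $\sigma[i]=0$. Differentiability at $x_t$ holds as in B.3, and Lemma 3 gives (2) with $\kappa_t=0$. By Lemma 1, (3) and $a_j\le3\sigma[i]$, the regret against $u$ is at most $3F(\lambda,\chi(u))$, where
$$F(\lambda,p)=\sum_jc_j\Big(p_j\big(\sigma[i]\lambda_j+G[i]\lambda_j^2\big)+\sigma[i]\exp(-\lambda_j^2)\Big).$$

The continuous function $F$ is convex in $\lambda\ge1$, and affine in $p$ on the compact convex set $\operatorname{conv}\chi(\mathcal K)$. The minimax theorem (Sion, 1958) therefore gives $V\le3\max_p\inf_\lambda F(\lambda,p)$. Take $\lambda_j^2=1+\log(1/p_j)$, with $\lambda_j\to\infty$ if $p_j=0$. Then
$$\inf_\lambda F(\lambda,p)\le\sum_jc_j\big(2\sigma[i]f_{1/2}(p_j)+G[i]f_1(p_j)\big).$$

Write $p=\mathbb E\chi(U)$ with $U$ finitely supported. For $k\le n$ we have $c_j=s_{i,k}$ and $p_j\le\Pr(|U[i]|>s_{i,k})$. Hence
$$c_jf_\gamma(p_j)\le2\int_{s_{i,k}/2}^{s_{i,k}}f_\gamma\big(\Pr(|U[i]|>s)\big)\,ds .$$
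Sum over $k$ and both signs. The layers $k=n+1$ contribute $O(2^{-n}S)$. Letting $n\to\infty$ gives $V\le24\,\Gamma_{1/2}(\sigma)+12\,\Gamma_1(G)$.

### C.2 Lower bound

All adversaries in this subsection and in Appendix D ignore the learner's actions. Their gradients have mean zero given the past and the current guess, so the learner's expected loss is zero. It therefore suffices to bound the expected *gain* $-\sum_t\langle g_t,u\rangle$ of a benchmark. Averaging then yields a fixed sequence with that much expected regret.

We use the following fact (Szarek, 1976). If $Z=M^{-1/2}\sum_{t\le M}\xi_t$ for independent uniform signs $\xi_t$, then $1/\sqrt2\le\mathbb E|Z|\le1$.

**Two points.** Let $u,u'$ attain $\Delta$. For $M$ rounds, set $g_t[i]=\sigma[i]\operatorname{sign}(u[i]-u'[i])\,\xi_t/\sqrt M$ and $m_t=0$. The budgets hold for large $M$. The better of $u,u'$ has expected gain $\Delta\,\mathbb E|Z|/2$. Thus
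$$\Delta\le3V. \tag{5}$$

**Ranks.** Fix a finitely supported $U\in\mathcal K$. By breaking ties at random, attach ranks $\rho_i$, each uniform on $(0,1)$, such that $|U[i]|$ is a non-increasing function of $\rho_i$. Let $N_i=\lfloor\log_4(1/\rho_i)\rfloor$, so that $\Pr(N_i\ge k)=4^{-k}$.

Up to null sets, $\{|U[i]|>s\}=\{\rho_i<\Pr(|U[i]|>s)\}$. Also $\int_0^p(1+\log(1/r))^\gamma dr\ge f_\gamma(p)$ and $1+\log(1/\rho_i)\le3(1+N_i)$. Hence
$$\int_0^\infty f_\gamma\big(\Pr(|U[i]|>s)\big)ds\ \le\ \mathbb E\big[|U[i]|\,(1+\log(1/\rho_i))^\gamma\big]\ \le\ 3^\gamma\,\mathbb E\big[|U[i]|\,(1+N_i^\gamma)\big]. \tag{6}$$

**A tournament.** Draw independent copies $(U^v,N^v)$, called candidates, for $v\in\{\pm1\}^n$. Put $L_i^v=\min\{n,N_i^v\}$.

The stages are $k=n,n-1,\dots,1$. Each has $M$ rounds, with $M$ odd, and fresh signs $\xi_t$ whose normalized sum is $Z_k$. At the end of stage $k$, the candidates with $v_k\ne\operatorname{sign}Z_k$ are eliminated. Thus $2^k$ candidates enter stage $k$, and one winner $v^*$ remains at the end. The benchmark is $U^{v^*}$.

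Each coordinate $i$ *adopts* at most one candidate. It does so at the start of the first stage $k$ at which some surviving $v$ has $L_i^v\ge k$, breaking ties by a fixed rule. From then on, up to and including the stage in which $v$ is eliminated,
$$g_t[i]=-\mu_i^v\operatorname{sign}(U^v[i])\,v_k\,\xi_t/\sqrt M,$$
where $k$ is the current stage. At all other times $g_t[i]=m_t[i]=0$. We use two choices of the stake $\mu_i^v$.

- **Small errors.** Take $\mu_i^v=\sigma[i]/\sqrt{L_i^v}$, $m_t=0$ and $M$ large. The coordinate is active for at most $L_i^v$ stages, so both budgets hold. Put $\bar\mu_i=\sigma[i]$.
- **One large error.** Take $\mu_i^v=\bar\mu_i=G[i]/2$ and $M=1$. While the coordinate is active, set $m_t[i]=-\mu_i^v\operatorname{sign}(U^v[i])$. The guess is exact unless $v$ is eliminated in that round. So there is at most one nonzero error, of size $G[i]$, and both budgets hold.

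**The gain.** Condition on all the signs. This fixes $v^*$, and the candidates remain independent. In an active stage $k$, coordinate $i$ contributes the gain
$$\mu_i^v\operatorname{sign}(U^v[i])\,v_kZ_k\,U^{v^*}[i].$$

If $v\neq v^*$, the gain is at least $-\bar\mu_i|Z_k|\,|U^{v^*}[i]|$. This case requires a surviving non-winner with $L_i^v\ge k$. That event is independent of the winner's copy and has probability at most $2^k4^{-k}$. Summed over $k$, these terms have expectation at least $-\bar\mu_i\,\mathbb E|U[i]|$.

If $v=v^*$, the gain is $\mu_i^v|Z_k|\,|U^v[i]|\ge0$. Consider the event that, for every $k$, all $2^{k-1}$ candidates eliminated at stage $k$ have $L_i^v<k$. It is independent of the winner's copy, and its probability is at least $1-\sum_{k\ge1}2^{k-1}4^{-k}=1/2$. On this event no loser is ever adopted, and the winner is backed in exactly the stages $L_i^{v^*},\dots,1$.

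Since $1/(2\sqrt2)>1/3$, we obtain
$$V\ge\sum_i\Big(\tfrac13\,\mathbb E\big[\mu_i^{v^*}L_i^{v^*}\,|U^{v^*}[i]|\big]-\bar\mu_i\,\mathbb E|U[i]|\Big),$$
where $\mu L$ is read as $0$ when $L=0$.

Let $n\to\infty$, by monotone convergence. By (5), $\sum_iG[i]\,\mathbb E|U[i]|\le\sum_i\sigma[i]\,\mathbb E|U[i]|\le\Delta\le3V$. The two stakes therefore give
$$\sum_i\sigma[i]\,\mathbb E\big[|U[i]|\sqrt{N_i}\big]\le12V,\qquad\sum_iG[i]\,\mathbb E\big[|U[i]|\,N_i\big]\le15V .$$
By (6), $\Gamma_{1/2}(\sigma)\le15\sqrt3\,V\le26V$ and $\Gamma_1(G)\le54V$. ∎

## Appendix D. Proof of Theorem 3

**The polytope.** Choose a prime $q$ with $d^{2/7}/3\le q\le d^{2/7}$, and put $n=\lfloor\sqrt q\rfloor$. We use $nq^3\le d$ coordinates, indexed by $\{1,\dots,n\}\times\mathbb F_q^3$. The remaining coordinates are zero.

For $a\in\mathbb F_q^n$, a level $k$ and $b\in\mathbb F_q$, define the block
$$C_k(a,b)=\Big\{\Big(k,\ x,\ \sum_{j<k}a_jx^{j-1},\ b\Big):x\in\mathbb F_q\Big\}.$$
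It has $q$ coordinates and depends on $a$ only through $a_1,\dots,a_{k-1}$. Let $u^a$ be the indicator vector of $\bigcup_kC_k(a,a_k)$. Let $\mathcal K$ be the convex hull of $0$ and all the $u^a$.

Let $W(a)=\bigcup_k\bigcup_{b\ne a_k}C_k(a,b)$ be the set of blocks rejected along $a$. We claim that
$$\sum_{i\in W(a)}u[i]\le2q\qquad\text{for all }u\in\mathcal K. \tag{7}$$
It suffices to check $u=u^{a'}$ with $a'\ne a$. Let $j$ be the first index at which $a$ and $a'$ differ. Levels below $j$ contribute nothing, and level $j$ contributes $q$. At each later level the two polynomials are distinct and have degree below $n$, so they agree at fewer than $n$ points. The total is at most $q+n^2\le2q$.

Now let $I\subseteq W(a)$ with $|I|\ge2q$. Jensen's inequality, applied over $s\in[0,1]$ and $i\in I$, together with (7) gives
$$\Gamma_\gamma(\mathbf 1_I)\le|I|\,f_\gamma(2q/|I|)=2q\Big(1+\log\frac{|I|}{2q}\Big)^\gamma. \tag{8}$$

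**Part (a).** There are $n$ phases of $M$ rounds, and $m_t=0$. At the start of phase $k$, the symbols $a_1,\dots,a_{k-1}$ have been chosen. In each round and for each $b$, draw an independent uniform sign $\xi_{t,b}$ and put $g_t[i]=\xi_{t,b}/\sqrt M$ on $C_k(a,b)$. All other entries are zero. At the end of the phase, let $a_k$ minimize $Z_{k,b}=\sum_t\xi_{t,b}/\sqrt M$ over $b$.

The expected gain of $u^a$ is $nq\,\mathbb E\max_b(-Z_{1,b})$. By the central limit theorem and uniform integrability, $\mathbb E\max_b(-Z_{1,b})$ tends to the expected maximum of $q$ independent standard Gaussians. So for large $M$ the expected gain is at least $c'nq\sqrt{\log q}$, with $c'>0$ universal.

In every outcome, $\sigma=u^a+\mathbf 1_{W(a)}$ and $G=\sigma/\sqrt M$. By subadditivity of $\Gamma_{1/2}$ and (8), for large $q$,
$$\Gamma_{1/2}(\sigma)\le nq+2q\sqrt{1+\log(nq)}\le3nq.$$
Both $\Gamma_1(G)$ and $J$ are at most $nq^2/\sqrt M$, and $\Delta\ge nq$. For large $M$, Theorem 2 then gives $nq/3\le V\le96\,nq$ and $J\le\varepsilon V$. Since $\log q$ has the order of $\log d$, part (a) follows.

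**Part (b).** There are $n$ rounds. In round $k$ the guess is $-1/2$ on $C_k(a,0)\cup C_k(a,1)$. Draw $a_k$ uniformly from $\{0,1\}$. The gradient is $-1/2$ on $C_k(a,a_k)$ and $+1/2$ on $C_k(a,1-a_k)$. All other entries of the guess and the gradient are zero.

The gain of $u^a$ is $nq/2$. Errors occur only on the rejected blocks, so $\sigma=G=\mathbf 1_I$ for a set $I\subseteq W(a)$ of size $nq$. Thus $J=nq$. Theorem 2 and (8) give $0<V\le96\,q(1+\log n)$. Since $n$ has order $d^{1/7}$, part (b) follows. ∎

## Appendix E. Proof of Proposition 1

For $g_t\in\{\pm1\}^d$ and $m_t=0$, the vector $\hat v_t$ is a multiple of $\mathbf 1$ that does not depend on the signs. The method is then projected gradient descent with fixed non-increasing steps $\nu_t$. Let $\nu=\nu_{T/2}$.

*Case $\nu\le1/\sqrt{dT}$.* Use $g_t=\mathbf 1$ for $T/2$ rounds, which causes no movement and no regret. Then use $g_t=(-1,1,\dots,1)$. The projection is nonexpansive and ignores multiples of $\mathbf 1$, so each step moves the iterate by at most $2\nu$. Hence $w_t[1]\le3/4$ for at least $\sqrt{dT}/8$ of these rounds. Each of them has regret at least $1/2$ against the first vertex, and no round has negative regret.

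*Case $\nu>1/\sqrt{dT}$.* Fix $s\in\{\pm1\}^d$ with zero sum and use only the gradients $\pm s$. By symmetry, $w_t=(\mathbf 1+y_ts)/d$ with $y_t\in[-1,1]$. Take $g_t=s$ if $y_t\ge0$, and $g_t=-s$ otherwise. The learner loses $|y_t|$, while the uniform vector loses $0$. The update moves $y_t$ by $\nu_td$ and clips it to $[-1,1]$. So for $t\le T/2$,
$$|y_t|+|y_{t+1}|\ge\min\{\nu_td,1\}\ge\sqrt{d/T}.$$
Summing over $T/4$ disjoint pairs gives regret at least $\sqrt{dT}/4$. ∎

## Appendix F. Discussion of iteration cost

Algorithm 1 stores $O(d)$ numbers and solves one convex program in $2d$ variables per round. Steps 2 and 3 also evaluate $\Delta$. This is easy on the simplex, and it takes one linear optimization on sets invariant under coordinate sign changes. In general it is a convex maximization, and we claim no polynomial running time.

The evaluation can be avoided. Send every error to stream 3 and fix $\lambda_t=\lambda=\sqrt{1+\log d}$. The argument of B.3 with $\Lambda_t=\lambda$ gives $b_T\le10\lambda\sigma$ and $\sum_t\kappa_t\le6J+2S\exp(-2\lambda^2)\le6J+\Delta$. This simpler variant therefore has
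$$\mathrm{Regret}_T\le11\,\Delta\sqrt{1+\log d}+6J,$$
so it also satisfies Corollary 2.
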